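\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\R{\mathbb R}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cL{\mathcal L}
\def\cT{\mathcal T}
\DeclareMathOperator{\diag}{diag}

\title{Incremental Delta-Bar-Delta Learns the Optimal Step Sizes\\ for Independent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental Delta-Bar-Delta (IDBD), proposed by Sutton in 1992, tunes one step size per feature while a linear predictor tracks a moving target. Experiments suggest that it finds the best step sizes, but its derivation drops all cross-derivatives, and to our knowledge no convergence theorem has been proved for it. We answer the question in the standard random-walk model of tracking. Following Che, Dong and Tong, we regard the base learner and its derivative trace as a Markov chain controlled by the step sizes. For independent features, the stationary mean of the IDBD update is exactly a positive diagonal rescaling of the negative gradient of a convex steady-state loss. We deduce that, under a moment stability condition, IDBD converges to the globally optimal step sizes with probability at least $1-C\sum_t\eta_t^2$, where $\eta_t$ is the meta step size. No projection is used, and the result covers irrelevant features, whose step sizes vanish and make the mixing time unbounded. We give finite-time rates, and show that under slow drift the limiting excess error matches that of the Kalman filter to first order. Independence cannot be dropped: with $d$ correlated features, every possible limit of IDBD can have $\sqrt d/8$ times the optimal excess error.
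\end{abstract}

\section{Introduction}

A learner observes features $x_t\in\R^d$ and labels $y_t$ from the drifting linear model
\[
y_t=v_t\cdot x_t+\nu_t,\qquad v_{t+1}=v_t+\xi_t .
\]
It tracks $v_t$ by the least-mean-squares (LMS) rule $w_{t+1,i}=w_{t,i}+\alpha_i\delta_tx_{t,i}$, where $\delta_t=y_t-w_t\cdot x_t$ is the prediction error and $\alpha_i$ is the step size of feature $i$. The best step sizes solve
\begin{equation}\label{eq:main}
J^*=\inf_{\alpha\in(0,\infty)^d}J(\alpha),\qquad J(\alpha)=\limsup_{t\to\infty}\E\,\delta_t^2 .
\end{equation}
A large $\alpha_i$ follows the drift of $v_{t,i}$ closely but lets in more noise. A feature whose coefficient never moves, such as an irrelevant one, should have a step size near zero. Solving \eqref{eq:main} thus amounts to finding out which features deserve attention.

The learner does not know how fast the coefficients drift. The IDBD algorithm of \citet{sutton92a} attacks \eqref{eq:main} online, with $O(d)$ work per observation. It keeps a log step size $\beta_{t,i}$ and a trace $h_{t,i}$ for each feature, and updates
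\begin{equation}\label{eq:idbd}
\begin{aligned}
\beta_{t+1,i}&=\beta_{t,i}+\eta_t\,\delta_tx_{t,i}h_{t,i},\qquad \alpha_{t+1,i}=\exp(\beta_{t+1,i}),\\
w_{t+1,i}&=w_{t,i}+\alpha_{t+1,i}\delta_tx_{t,i},\\
h_{t+1,i}&=(1-\alpha_{t+1,i}x_{t,i}^2)^+h_{t,i}+\alpha_{t+1,i}\delta_tx_{t,i}.
\end{aligned}
\end{equation}
Sutton took the meta step size $\eta_t$ to be constant. We also let it decrease, so that the iterates can settle. In his experiments the step sizes approached their optimal values and the error came close to that of the Kalman filter \citep{sutton92a,sutton92b}. IDBD has since become a prototype for meta-gradient methods and a building block in continual learning \citep{schraudolph,mahmood,alberta,degris}. Whether it solves \eqref{eq:main} has, to our knowledge, remained open.

There are three obstacles. The trace $h_{t,i}$ stands in for $\partial w_{t,i}/\partial\beta_i$, but it ignores the effect of $\beta_i$ on all other weights, so the update is biased even in steady state. The pair $(w_t,h_t)$ remembers earlier step sizes, and for an irrelevant feature this memory becomes infinitely long exactly when the algorithm succeeds. Finally, nothing in \eqref{eq:idbd} confines the step sizes to the region where LMS is stable.

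Our approach comes from the work of \citet{che} on stochastic gradient descent with adaptive data, that is, data drawn from a Markov chain that the parameter controls. They enlarge the state of the chain in two ways. For queues and inventories they append a pathwise derivative. For an actor-critic method they append a critic with a constant step size, which never converges but has the right stationary mean. In both cases a single transition per update suffices, because only the stationary mean of the update matters. IDBD has both ingredients at once: $w_t$ is a learner that never converges, and $h_t$ is its approximate derivative. So we do not ask whether $h_t$ is accurate. We ask for the mean of $\delta_tx_{t,i}h_{t,i}$ in the enlarged chain.

For independent features, this mean is a negative multiple of $\partial J/\partial\beta_i$ (Proposition~\ref{prop:mean}). From this identity we prove that \eqref{eq:idbd} converges to the solution of \eqref{eq:main} with high probability (Theorem~\ref{thm:conv}). The optimality gap is $O(1/t)$ when all coefficients drift, and $O(1/\sqrt T)$ at a fixed horizon $T$ in general (Theorem~\ref{thm:rate}). For correlated features the answer is negative, by a factor that grows with the dimension (Theorem~\ref{thm:corr}).

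After a review of related work, Section~\ref{sec:main} states the convergence results. Section~\ref{sec:kalman} compares IDBD with the Kalman filter, Section~\ref{sec:corr} treats correlated features, and Section~\ref{sec:conc} lists what remains open. The proofs are in the appendices.

\subsection*{Literature Review}

The trade-off in \eqref{eq:main} goes back to \citet{widrow}. Exact second-moment recursions for LMS \citep{feuer}, the energy identity behind them \citep{yousef}, and the optimal per-feature step sizes under slow drift \citep{gazor} are classical, and we claim no novelty for the formula for $J$ below. IDBD itself descends from the rule of \citet{jacobs}.

The closest rigorous result is due to \citet{kushner}. They analyze a scheme of \citet{bmp} that adapts a single step size along its exact pathwise derivative, with projection onto a compact interval of positive values. They show by weak convergence that, as the meta step size vanishes, the step size follows a projected gradient flow of the steady-state loss. Related rules, some with several step sizes, have been studied under simplifying approximations \citep{mathews,ang}. Recent guarantees for hypergradient descent \citep{baydin,chu} concern the minimization of a fixed objective. Our results differ in three respects.

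First, we treat $d$ step sizes and the inexact trace that gives IDBD its linear cost. There is no a priori reason for such an update to lead to a minimizer, and Theorem~\ref{thm:corr} shows that in general it does not.

Second, we do not assume uniform ergodicity. The theorems of \citet{che} need an estimator that is unbiased in steady state and one mixing bound for all parameters. The local theory of \citet{bmp} concerns attractors inside a compact set on which the chain is ergodic. From the latter we borrow the use of Poisson equations and the form of our probability bound. Here the limit lies at $\beta_i=-\infty$ as soon as one coefficient is static. We handle this by finding explicit solutions of the Poisson equations that stay bounded once each coordinate is measured on its own scale.

Third, we obtain global optimality and finite-time bounds for the recursion as written, without projection or clipping of the updates.

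\subsection*{Notations}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\E[X;H]=\E[X1_H]$. Inequalities between vectors hold coordinatewise. Throughout, $\alpha_i=\exp(\beta_i)$, and the derivatives $\partial_i$ and $\nabla$ are taken in $\beta$. The tracking error is $e_t=v_t-w_t$, so that $\delta_t=x_t\cdot e_t+\nu_t$. We set $G_{t,i}=\delta_tx_{t,i}h_{t,i}$ and $\Gamma_t=1+\sum_{s<t}\eta_s$.

\section{Main Results}\label{sec:main}

The initial values $v_0,w_0,h_0,\beta_0$ are deterministic, and $(\eta_t)_{t\ge0}$ is a deterministic, nonnegative, nonincreasing sequence.

\begin{assumption}\label{as:noise}
The sequences $(x_t)$, $(\nu_t)$ and $(\xi_t)$ are iid, centered and mutually independent, with $\E\exp(c(|x|^2+\nu^2+|\xi|^2))<\infty$ for some $c>0$. Moreover $\E x_i^2=1$ and $\sigma^2:=\E\nu^2>0$.
\end{assumption}

\begin{assumption}\label{as:indep}
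The coordinates of $x$ are independent.
\end{assumption}

The normalization $\E x_i^2=1$ costs nothing, because \eqref{eq:idbd} is invariant under the rescaling $(x_i,w_i,v_i,h_i,\alpha_i)\mapsto(x_i/s,sw_i,sv_i,sh_i,s^2\alpha_i)$. Let $q_i=\E\xi_i^2$ and $R=\{i:q_i>0\}$. We call the features outside $R$ \emph{static}. Define
\[
n_i=\E x_i^4-1,\qquad b_i=\frac{\alpha_i}{2-n_i\alpha_i},\qquad B=\sum_ib_i,\qquad
\kappa_i=\frac{1-\E[((1-\alpha_ix_i^2)^+)^2]}{\alpha_i}>0,
\]
and let $\cA=\{\alpha>0: n_i\alpha_i<2\text{ for all }i,\ B<1\}$.

When $\eta_t\equiv0$, the step sizes are frozen at some $\alpha$ and $z_t=(e_t,h_t)$ is a Markov chain. Let $g_i(\alpha)=\lim_t\E G_{t,i}$ be the mean update in this chain.

\begin{proposition}\label{prop:mean}
Suppose Assumptions \ref{as:noise} and \ref{as:indep} hold.
\begin{itemize}
\item[1.] $J(\alpha)$ is finite if and only if $\alpha\in\cA$, and then
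\begin{equation}\label{eq:J}
J(\alpha)=\frac1{1-B}\Big(\sigma^2+\sum_{i\in R}\frac{q_i}{\alpha_i(2-n_i\alpha_i)}\Big).
\end{equation}
This is a convex function of $\beta$. Extended by continuity to $\alpha_i=0$ for static $i$, it has a unique minimizer $\alpha^*$, which satisfies
\begin{equation}\label{eq:foc}
(\alpha_i^*)^2J^*=q_i(1-n_i\alpha_i^*),\qquad i=1,\dots,d.
\end{equation}
\item[2.] For every $\alpha\in\cA$,
\begin{equation}\label{eq:g}
g_i(\alpha)=\frac{q_i(1-n_i\alpha_i)-\alpha_i^2J(\alpha)}{\kappa_i\alpha_i(2-n_i\alpha_i)}
=-\frac{(1-B)(2-n_i\alpha_i)}{2\kappa_i}\,\partial_iJ .
\end{equation}
\end{itemize}
\end{proposition}

Identity \eqref{eq:g} explains why the cross-derivatives can be dropped. The other coordinates act on coordinate $i$ as white noise. Changing $\alpha_i$ alters the level of that noise, but only through the error in coordinate $i$ itself. This feedback multiplies the derivative by a positive factor and leaves its sign alone. The positive part in \eqref{eq:idbd} enters only through $\kappa_i$, so it is harmless too.

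The last assumption gives LMS a bounded fourth moment on the way from $\alpha_0$ to $\alpha^*$. Let $\bar\alpha_i=\max\{\alpha_{0,i},\alpha_i^*\}$ and $\psi(y)=(2-y)(1+(1-y)^2)$.

\begin{assumption}\label{as:stab}
The matrix $\E[\psi(\sum_i\bar\alpha_ix_i^2)\,xx^\top]$ is positive definite.
\end{assumption}

This holds under the usual LMS condition that $\sum_i\bar\alpha_ix_i^2<2$ almost surely. For features with values $\pm1$ it says exactly that $\bar\alpha\in\cA$, so it holds for any drift if the initial step sizes are small enough. For Gaussian features it holds if $a:=\sum_i\bar\alpha_i\le1/6$, because $\psi(y)\ge4-6y-y^3$ bounds the eigenvalues below by $4-18a-105a^3$. The initial step sizes need not be close to $\alpha^*$.

\medskip\noindent\textbf{Convergence:} In the next two theorems, $c$ and $C$ are positive constants that depend only on the law of $(x,\nu,\xi)$ and on the initial values.

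\begin{theorem}\label{thm:conv}
Suppose Assumptions \ref{as:noise}--\ref{as:stab} hold. There is an event $\cG$ with
\[
\Prob(\cG)\ge1-C\sum_{t\ge0}\eta_t^2
\]
such that, if $\sum_t\eta_t=\infty$, the iterates \eqref{eq:idbd} satisfy the following almost surely on $\cG$.
\begin{itemize}
\item[1.] $\alpha_t\to\alpha^*$.
\item[2.] $\alpha_{t,i}\Gamma_t\to4/J^*$ for every static feature $i$.
\item[3.] $T^{-1}\sum_{t<T}\delta_t^2\to J^*$.
\end{itemize}
\end{theorem}

Any Robbins--Monro schedule, scaled down enough, therefore succeeds with probability as close to one as desired. Part 2 gives the exact speed at which IDBD switches off an irrelevant feature. Part 3 concerns the errors actually incurred while the step sizes are being learned.

\medskip\noindent\textbf{Finite-time rates:} Let $\iota=1$ if there is a static feature, and $\iota=0$ otherwise.

\begin{theorem}\label{thm:rate}
Suppose Assumptions \ref{as:noise}--\ref{as:stab} hold, and let $\cG$ be the event of Theorem~\ref{thm:conv}. If $\eta_s-\eta_{s+1}\le c\,\eta_s^2$ for all $s<t$, then
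\[
\E[J(\alpha_t)-J^*;\cG]\le C\Big(\eta_t+\exp(-c\Gamma_t)+\frac{\iota}{\Gamma_t}\Big).
\]
\end{theorem}

If all coefficients drift, take $\eta_t=\theta/(t+t_0)$ with $\theta\ge1/c$. The gap is then $O(1/t)$, and the failure probability is $O(\theta^2/t_0)$. With static features, Sutton's constant meta step size $\eta_t=\theta/\sqrt T$, used up to a horizon $T$, gives a gap of $O(1/\sqrt T)$ with failure probability $O(\theta^2)$. The term $\iota/\Gamma_t$ cannot be improved. This follows from part 2 of Theorem~\ref{thm:conv}, since \eqref{eq:J} gives $J(\alpha)-J^*\ge\sigma^2\alpha_i/2$ for static $i$.

\section{Comparison with the Kalman Filter}\label{sec:kalman}

When the noise and the drift are Gaussian, the best predictor is the Kalman filter. It takes $O(d^2)$ work per observation and must be given $\sigma$ and the $q_i$. Let $D=\sum_i\sqrt{q_i}$ and $k=\max_i\E x_i^4$.

\begin{theorem}\label{thm:kalman}
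Suppose Assumptions \ref{as:noise} and \ref{as:indep} hold, $\nu$ is Gaussian, and $\xi\sim N(0,\diag(q))$. Every predictor $\hat y_t$ based on $x_t$ and the past observations satisfies
\[
\liminf_{t\to\infty}\E(y_t-\hat y_t)^2-\sigma^2\ge\sigma D,
\qquad\text{whereas}\qquad
J^*-\sigma^2\le\Big(1+\frac{2kD}{\sigma}\Big)\sigma D .
\]
\end{theorem}

On the event $\cG$ of Theorem~\ref{thm:conv}, the long-run excess error of IDBD is thus within a factor $1+2kD/\sigma$ of the best possible. The factor tends to one as the drift slows, in line with the observations of \citet{sutton92b}. A single shared step size cannot do this. By \eqref{eq:J} its excess error is at least $\sigma(d\sum_iq_i)^{1/2}$, which equals $\sigma D\sqrt{d/|R|}$ when the nonzero $q_i$ are equal.

\section{Correlated Features}\label{sec:corr}

One might hope that correlation between features only slows IDBD down. It also moves the points to which IDBD can converge.

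\begin{theorem}\label{thm:corr}
For every $d\ge2$ there is a model that satisfies Assumption~\ref{as:noise}, with $x\in\{-1,1\}^d$ and $\E xx^\top$ positive definite, and has the following property. For all initial values, and all nonincreasing $(\eta_t)$ with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, the probability is zero that $\alpha_t$ converges to a point $\alpha$ with
\[
J(\alpha)-\sigma^2<\frac{\sqrt d}{8}\,(J^*-\sigma^2).
\]
\end{theorem}

In the example, the features nearly always agree. IDBD tunes the sum of the step sizes to the common direction, which it observes all the time. The other $d-1$ directions are observed rarely, yet they cause most of the excess error. They relax far more slowly than the trace $h$ decays, so the trace misses them.

\section{Conclusion}\label{sec:conc}

In the random-walk model, IDBD learns the optimal step sizes when the features are independent, and it can be far from optimal when they are not. Both facts come from the stationary mean of the update in the chain formed by the learner and its trace.

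Several questions remain. Theorem~\ref{thm:conv} holds with high probability, and we do not claim almost sure convergence without safeguards. We have not tracked how the constants depend on $d$ and on the smallest positive $q_i$. We do not treat a constant meta step size over an infinite horizon, or mean-reverting targets such as the sign-switching task of \citet{sutton92a}. Finally, Theorem~\ref{thm:corr} uses nearly collinear features, and it would be useful to bound the loss of IDBD in terms of the condition number of $\E xx^\top$.

\appendix

\section{Proof of Proposition \ref{prop:mean}}

Let $z^\circ=(e^\circ,h^\circ)$ be the result of one step from $z=(e,h)$ with the step sizes frozen at $\alpha$:
\[
e_i^\circ=e_i-\alpha_i\delta x_i+\xi_i,\qquad h_i^\circ=(1-\alpha_ix_i^2)^+h_i+\alpha_i\delta x_i .
\]
Write $\cL f(z)=\E[f(z^\circ)\mid z]-f(z)$ and $\hat J=\sigma^2+|e|^2=\E[\delta^2\mid z]$.

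\begin{lemma}\label{lem:onestep}
Under Assumptions \ref{as:noise} and \ref{as:indep}, $\E[\delta x_i\mid z]=e_i$, and
\begin{align}
\cL(e_i^2)&=-\alpha_i(2-n_i\alpha_i)e_i^2+\alpha_i^2\hat J+q_i,\label{eq:Lee}\\
\cL(e_ih_i)&=-\alpha_i\kappa_ie_ih_i+\alpha_i(1-n_i\alpha_i)e_i^2-\alpha_i^2\hat J.\label{eq:Leh}
\end{align}
\end{lemma}

\begin{proof}
Given $z$, the variable $r=\delta-x_ie_i$ is independent of $x_i$, with mean zero and variance $\hat J-e_i^2$. Hence $\delta x_i$ has mean $e_i$ and second moment $\hat J+n_ie_i^2$, which gives \eqref{eq:Lee}. Since $e_i^\circ=(1-\alpha_ix_i^2)e_i-\alpha_ix_ir+\xi_i$, its product with $(1-\alpha_ix_i^2)^+h_i$ has mean $(1-\alpha_i\kappa_i)e_ih_i$. Its product with $\alpha_i\delta x_i$ has mean $\alpha_ie_i^2-\alpha_i^2(\hat J+n_ie_i^2)$. Adding the two gives \eqref{eq:Leh}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
By \eqref{eq:Lee}, the vector $p_t=(\E e_{t,i}^2)_i$ obeys $p_{t+1}=Mp_t+m$. The matrix $M$ is nonnegative, with diagonal entries $\E(1-\alpha_ix_i^2)^2$, and $m_i=\alpha_i^2\sigma^2+q_i>0$. If $p_t$ is bounded, then $P=\sum_jM^jm$ is a positive fixed point. Conversely, a positive fixed point $P$ has $MP<P$, so $M$ has spectral radius below one and $p_t\to P$. The fixed-point equations are
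\begin{equation}\label{eq:P}
(2-n_i\alpha_i)P_i=q_i/\alpha_i+\alpha_iJ,\qquad J=\sigma^2+\textstyle\sum_iP_i .
\end{equation}
They have a positive solution exactly when $\alpha\in\cA$, and then they give \eqref{eq:J}. Differentiating them gives
\begin{equation}\label{eq:dJ}
\partial_iJ=\frac{2\,[\alpha_i^2J-q_i(1-n_i\alpha_i)]}{(1-B)\,\alpha_i(2-n_i\alpha_i)^2}.
\end{equation}

Expand $1/(1-B)$ and each $1/(2-n_i\alpha_i)$ in geometric series. This writes $J$ as a sum of exponentials of linear functions of $\beta$, with nonnegative coefficients. The terms $q_i/(2\alpha_i)$ are among them, so
\begin{equation}\label{eq:convex}
J-\textstyle\sum_{i\in R}\tfrac12q_i\exp(-\beta_i)\quad\text{is nonnegative and convex in }\beta .
\end{equation}
The extended function $J$ has compact sublevel sets, because it diverges when $B\to1$ or when $\alpha_i\to0$ for some $i\in R$. It is strictly increasing in each static $\alpha_i$, and strictly convex in $(\beta_i)_{i\in R}$. So it has a unique minimizer, with $\alpha_i^*=0$ for static $i$, and \eqref{eq:dJ} gives \eqref{eq:foc}.

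Finally, $\E G_{t,i}=\E e_{t,i}h_{t,i}$ and $0\le1-\alpha_i\kappa_i<1$. By \eqref{eq:Leh}, the limit $g_i$ exists and satisfies
\begin{equation}\label{eq:gP}
\kappa_ig_i=(1-n_i\alpha_i)P_i-\alpha_iJ .
\end{equation}
Substituting \eqref{eq:P} and comparing with \eqref{eq:dJ} gives \eqref{eq:g}.
\end{proof}

\section{Proofs of Theorems \ref{thm:conv} and \ref{thm:rate}}

The constants $c,C>0$ may change from line to line. They never depend on $t$ or on $(\eta_t)$. Put $S=\sum_t\eta_t^2$. We may assume that $S$, and hence $\eta_0$, is smaller than any given constant, since otherwise we can take $\cG=\emptyset$. Let $\cF_t$ be generated by $(x_s,\nu_s,\xi_s)_{s<t}$, and let $\E_t=\E[\,\cdot\mid\cF_t]$.

The function $\psi$ is decreasing, because $\psi'(y)=-6+8y-3y^2<0$. By Assumption~\ref{as:stab} and continuity, there are $\zeta,c_0>0$ such that
\begin{equation}\label{eq:stab}
\E\big[\psi\big(\textstyle\sum_i\alpha_ix_i^2\big)xx^\top\big]\succeq2c_0\,\mathrm{Id}\qquad\text{whenever }0\le\alpha\le\exp(5\zeta)\bar\alpha .
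\end{equation}
Let $L=J(\alpha_0)-J^*+1$ and $\underline\alpha_i=q_i/(2(J^*+L))$. Define
\[
F(\beta)=\min\{J(\alpha)-J^*,L\},\qquad
\cB_m=\{\beta\in\R^d:\exp(-m\zeta)\underline\alpha\le\alpha\le\exp(m\zeta)\bar\alpha\}.
\]
The boxes $\cB_m$ are unbounded below in the static coordinates. We measure the state on the scale of the step sizes, through
\[
\hat z=\big(e_i/\sqrt{\alpha_i},\,h_i/\sqrt{\alpha_i}\big)_{i\le d},\qquad W=1+|\hat z|^2 .
\]
Write $F_t=F(\beta_t)$ and $Z_t=\sum_{s<t}\eta_s(G_s-g(\alpha_s))$. For a small constant $\varepsilon>0$, to be fixed in Lemma~\ref{lem:moment}, let
\[
\tau=\inf\{t:\ |Z_t|_\infty>\zeta\ \text{ or }\ F_t=L\ \text{ or }\ \eta_tW_t>\varepsilon\},\qquad\cG=\{\tau=\infty\}.
\]
Since $\alpha_s\in\cA$ for $s<\tau$, the sum $Z_t$ is well defined for $t\le\tau$. We begin with five lemmas.

\begin{lemma}\label{lem:geom}
On $\cB_5$, the functions $1-B$, $2-n_i\alpha_i$ and $\kappa_i$ are bounded, bounded away from zero and Lipschitz in $\beta$. The function $J$ and its first two derivatives are bounded there. Moreover,
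\begin{align}
&\nabla J\cdot g\le-c|\nabla J|^2\quad\text{and}\quad|\nabla J|^2\le CF&&\text{on }\cB_4,\label{eq:desc}\\
&F\le C|\nabla J|^2+C\textstyle\sum_{i\notin R}\alpha_i&&\text{on }\cB_3,\label{eq:PL}\\
&F(\beta+u)\le F(\beta)+\nabla J(\beta)\cdot u+C|u|^2&&\text{if }\beta\in\cB_3,\ F(\beta)<L,\ u\in\R^d.\label{eq:taylor}
\end{align}
\end{lemma}

\begin{proof}
We have $\psi(y)\le2(2-y)$ for $y\ge0$. So the diagonal entries of \eqref{eq:stab} give $2-n_i\alpha_i\ge a+c_0$, where $a=\sum_j\alpha_j$. Hence $a\le2$ and $B\le a/(a+c_0)$. The function $1-((1-y)^+)^2$ lies between $2y-y^2$ and $2y$, and its derivative lies in $[0,2]$. Therefore
\[
c_0\le2-(n_i+1)\alpha_i\le\kappa_i\le2,\qquad|\partial_i\kappa_i|\le2 .
\]
By \eqref{eq:J}, $J$ is a smooth function of $\alpha$ on the compact closure of $\{\alpha:\beta\in\cB_5\}$. This bounds its derivatives in $\alpha$, and hence in $\beta$.

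The first inequality in \eqref{eq:desc} follows from \eqref{eq:g}. For the second, a small enough multiple $c$ of the gradient keeps $\beta-c\nabla J$ in $\cB_5$ and lowers $J$ by at least $c|\nabla J|^2/2$. Thus $|\nabla J|^2\le C(J-J^*)$, and also $|\nabla J|^2\le CL$.

For \eqref{eq:PL}, let $\alpha^\dagger$ equal $\alpha^*$ on $R$ and $\alpha$ elsewhere. By \eqref{eq:convex}, $J$ is strongly convex in $(\beta_i)_{i\in R}$ on $\cB_3$, so $J(\alpha)-J(\alpha^\dagger)\le C|\nabla J|^2$. Smoothness in $\alpha$ gives $J(\alpha^\dagger)-J^*\le C\sum_{i\notin R}\alpha_i$.

Inequality \eqref{eq:taylor} is Taylor's theorem when $|u|_\infty\le\zeta$. Otherwise it holds for large $C$, because $F\le L$ and $\nabla J$ is bounded.
\end{proof}

\begin{lemma}\label{lem:loc}
Let $\ell_{t,i}=1$ for $i\in R$, and $\ell_{t,i}=1/\Gamma_t$ for static $i$. For $t<\tau$, we have $\beta_t\in\cB_3$ and $c\,\ell_{t,i}\le\alpha_{t,i}\le C\ell_{t,i}$.
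\end{lemma}

\begin{proof}
Before $\tau$, the point $\alpha_t$ lies in the compact set $\{J\le J^*+L\}$. There $\alpha\ge\underline\alpha$ by \eqref{eq:convex}. By \eqref{eq:g}, $g$ is bounded on this set, and $c\alpha_i\le-g_i\le C\alpha_i$ for static $i$. Let $\tilde\beta_t=\beta_t-Z_t$. Then $\tilde\beta_{t+1}=\tilde\beta_t+\eta_tg(\alpha_t)$ and $|\tilde\beta_t-\beta_t|_\infty\le\zeta$ for $t<\tau$.

By \eqref{eq:foc}, \eqref{eq:g} and $J\ge J^*$, we have $g_i(\alpha)\le0$ whenever $\alpha_i\ge\alpha_i^*$. So $\tilde\beta_{t,i}$ rises only from values below $\log\bar\alpha_i+\zeta$, and by at most $C\eta_0\le\zeta$. It follows that $\beta_{t,i}\le\log\bar\alpha_i+3\zeta$. For static $i$,
\begin{equation}\label{eq:static}
\exp(-\tilde\beta_{t+1,i})-\exp(-\tilde\beta_{t,i})=\exp(-\tilde\beta_{t,i})\big[\exp(-\eta_tg_i(\alpha_t))-1\big],
\end{equation}
which lies between $c\eta_t$ and $C\eta_t$. Summing gives $c\Gamma_t\le1/\alpha_{t,i}\le C\Gamma_t$.
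\end{proof}

The next two lemmas concern one step from a time $t<\tau$. We drop the index $t$ and mark time $t+1$ by a prime. Let $N=1+|e|$. Since $N^2+|h|^2\le CW$, both $\eta N^2$ and $\eta N|h|$ are at most $C\varepsilon$. Put
\[
\Xi=1+|x|+|\nu|+|\xi|,\qquad\Lambda=\Xi\exp(\eta|G|_\infty)\le\Xi\exp(C\varepsilon\Xi^2).
\]
For $\cF_t$-measurable $Y\ge0$, write $X=O_*(Y)$ if $|X|\le C\Lambda^pY$ for an absolute constant $p$. We use finitely many such bounds. So, by Assumption~\ref{as:noise}, for small $\varepsilon$ each of them implies $\E_tX^4\le CY^4$. The basic ones are
\begin{equation}\label{eq:basic}
\delta=O_*(N),\qquad G_i=O_*(N|h_i|),\qquad\xi_i=O_*(\alpha_i),\qquad(\alpha_i'/\alpha_i)^r=1+O_*(\eta N|h_i|)
\end{equation}
for $|r|\le1$. The third holds because $\xi_i=0$ for static $i$, and $\alpha_i\ge c$ for $i\in R$. Together with \eqref{eq:idbd}, these bounds give $N'=O_*(N)$ and $W'=O_*(W)$.

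\begin{lemma}\label{lem:moment}
If $\varepsilon$ is small enough, then $\E[W_t^2+W_{t+1}^2;\,t<\tau]\le C$ for all $t$.
\end{lemma}

\begin{proof}
Let $m_t=1+\max_{s\le t}\E[N_s^4;s<\tau]$. It is finite because $N'=O_*(N)$. We bound each coordinate in terms of $m_t$, and then bound $m_t$.

\emph{Step 1: single coordinates.} We use the inequality
\[
(a+b)^4\le a^4+4a^3b+8a^2b^2+3b^4 .
\]
For $e_i'$, take $a=e_i$ and $b=\xi_i-\alpha_i'\delta x_i=O_*(\alpha_iN)$. By Lemma~\ref{lem:onestep} and \eqref{eq:basic}, we have $|\E_tb+\alpha_ie_i|\le C\varepsilon\alpha_i|h_i|$. Young's inequality then gives, for small $\varepsilon$,
\begin{align*}
\E_te_i'^4&\le(1-4\alpha_i)e_i^4+C\varepsilon\alpha_i|e_i|^3|h_i|+C\alpha_i^2N^2e_i^2+C\alpha_i^4N^4\\
&\le(1-2\alpha_i)e_i^4+C\varepsilon\alpha_ih_i^4+C\alpha_i^3N^4 .
\end{align*}
For $h_i'$, take $a=\lambda h_i$ with $\lambda=(1-\alpha_i'x_i^2)^+\in[0,1]$, and $b=\alpha_i'\delta x_i$. Then
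\[
\E_t\lambda^4\le\E_t\lambda^2\le1-\kappa_i\alpha_i+C\varepsilon\alpha_i,\qquad
\lambda^3b=\alpha_i\delta x_i+O_*(\alpha_i^2N+\varepsilon\alpha_i|h_i|).
\]
Hence, again for small $\varepsilon$,
\begin{align*}
\E_th_i'^4&\le(1-\kappa_i\alpha_i+C\varepsilon\alpha_i)h_i^4+4\alpha_ih_i^3e_i+C\alpha_i^2N|h_i|^3+C\alpha_i^2N^2h_i^2+C\alpha_i^4N^4\\
&\le(1-c\alpha_i)h_i^4+C\alpha_ie_i^4+C\alpha_i^3N^4 .
\end{align*}
Let $Y_i=Ke_i^4+h_i^4$. Taking $K$ large and then $\varepsilon$ small, we obtain
\[
\E_tY_i'\le(1-c\alpha_i)Y_i+C\alpha_i^3N^4 .
\]
Put $\rho_t=\E[Y_{t,i};t<\tau]/\ell_{t,i}^2$. We have $\ell_{t,i}/\ell_{t+1,i}\le1+\eta_t\ell_{t,i}$, and $\eta_0$ is small. So Lemma~\ref{lem:loc} gives $\rho_{t+1}\le(1-c\ell_{t,i})\rho_t+C\ell_{t,i}m_t$ with $c\le1$. By induction,
\begin{equation}\label{eq:coord}
\E[e_{t,i}^4+h_{t,i}^4;\,t<\tau]\le C\ell_{t,i}^2\,m_t .
\end{equation}

\emph{Step 2: blocks of coordinates.} Let $I$ be a set of indices on which $\alpha_i\ge a>0$. Let $V_I=\sum_{i\in I}e_i^2/\alpha_i$ and $y=\sum_{i\in I}\alpha_ix_i^2$. Consider the noiseless step $\bar e_i=e_i-\alpha_ix_i(x_I\cdot e_I)$ for $i\in I$. It satisfies
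\[
\bar V:=\textstyle\sum_{i\in I}\bar e_i^2/\alpha_i=V_I-(2-y)(x_I\cdot e_I)^2 .
\]
By the Cauchy--Schwarz inequality, $(x_I\cdot e_I)^2\le yV_I$. Therefore
\begin{equation}\label{eq:energy}
\bar V^2\le V_I^2-V_I\,\psi(y)(x_I\cdot e_I)^2 .
\end{equation}
Apply \eqref{eq:stab} with the step sizes outside $I$ set to zero. This gives $\E_t\bar V^2\le(1-2c_0a)V_I^2$. By \eqref{eq:basic}, for $i\in I$,
\[
e_i'/\sqrt{\alpha_i'}=\bar e_i/\sqrt{\alpha_i}+O_*(1+|e_{I^c}|+\varepsilon N),
\]
with a constant that now depends on $a$. Also $N\le1+C\sqrt{V_I}+|e_{I^c}|$. Minkowski's inequality in $L^4$, followed by Young's inequality, shows that
\begin{equation}\label{eq:block}
\E_tV_I'^2\le(1-c_a)V_I^2+C_a(1+|e_{I^c}|^4)\qquad\text{if }\varepsilon\le\varepsilon_a .
\end{equation}

\emph{Step 3: the bound on $m_t$.} Fix a large $\gamma$, and let $t_1\le\infty$ be the first time at which $\Gamma_t\ge\gamma$. Up to time $t_1$, all step sizes are at least $c/\gamma$. So \eqref{eq:block} with $I=\{1,\dots,d\}$ bounds $\E[V_{t,I}^2;t<\tau]$, and hence $m_t$, by a constant $C_\gamma$ for $t\le t_1$.

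For $t\ge t_1$, inequality \eqref{eq:coord} gives $\E[|e_{t,R^c}|^4;t<\tau]\le Cm_t/\gamma^2$. Iterate \eqref{eq:block} from $t_1$ with $I=R$, for which $a$ does not depend on $\gamma$. We obtain
\[
m_t\le C_\gamma'+Cm_t/\gamma^2,
\]
where $C$ does not depend on $\gamma$. Choose $\gamma$ so that $C/\gamma^2\le1/2$. Then choose $\varepsilon$ small enough for both uses of \eqref{eq:block}. It follows that $m_t$ is bounded. Now \eqref{eq:coord} and Lemma~\ref{lem:loc} bound $\E[W_t^2;t<\tau]$, and $W'=O_*(W)$ gives the rest.
\end{proof}

The Poisson equations of the frozen chain can be solved in closed form. Let
\[
f_i=\frac{e_i^2}{\alpha_i(2-n_i\alpha_i)},\qquad u_0=\frac{\sum_if_i}{1-B},\qquad
u_i=\frac1{\kappa_i}\Big[\frac{e_ih_i}{\alpha_i}+(1-n_i\alpha_i)(f_i+b_iu_0)-\alpha_iu_0\Big].
\]
Let $\chi:\R^d\to[0,1]$ be a Lipschitz function that equals one on $\cB_3$ and vanishes outside $\cB_4$.

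\begin{lemma}\label{lem:poisson}
Let $\varphi$ be bounded and Lipschitz on $\cB_4$, and let $j\in\{0,\dots,d\}$. Put $U_t=\chi(\beta_t)\varphi(\beta_t)u_j(\alpha_t,z_t)$. For $t<\tau$, put $X_t=\varphi(\beta_t)(\delta_t^2-J(\alpha_t))$ if $j=0$, and $X_t=\varphi(\beta_t)(G_{t,j}-g_j(\alpha_t))$ otherwise. Then
\begin{equation}\label{eq:hyp}
\E[X_t^2+U_t^2+U_{t+1}^2;\,t<\tau]\le C,\qquad
\E\big[\,|\E_t[X_t+U_{t+1}]-U_t|\,;\,t<\tau\big]\le C\eta_t .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:onestep}, \eqref{eq:P} and \eqref{eq:gP},
\begin{align*}
\cL f_i&=-(e_i^2-P_i)+b_i(\hat J-J),\\
\cL(e_ih_i/\alpha_i)&=-\kappa_i(e_ih_i-g_i)+(1-n_i\alpha_i)(e_i^2-P_i)-\alpha_i(\hat J-J).
\end{align*}
Summing the first line over $i$ gives $\cL u_0=-(\hat J-J)$. Then $\cL(f_i+b_iu_0)=-(e_i^2-P_i)$, and so $\cL u_i=-(e_ih_i-g_i)$. Writing $U=U(\beta,z)$, we conclude that $\E_t[X_t+U(\beta,z^\circ)]=U_t$ for $t<\tau$.

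By Lemma~\ref{lem:geom}, $U$ is a quadratic form in $\hat z$ whose coefficients are bounded and Lipschitz in $\beta$ on all of $\R^d$. In particular $|U|\le CW$. Since also $X_t=O_*(W)$, the first bound follows from Lemma~\ref{lem:moment}.

For the second bound, scale $z^\circ$ by $\alpha$ and $z'$ by $\alpha'$, using the same observation in both steps. Then \eqref{eq:basic} gives
\[
|\hat z^\circ|+|\hat z'|=O_*(W^{1/2}),\qquad\hat z'-\hat z^\circ=O_*(\eta W^{3/2}),\qquad\beta'-\beta=O_*(\eta W).
\]
Hence $U_{t+1}-U(\beta,z^\circ)=O_*(\eta W^2)$, and Lemma~\ref{lem:moment} applies again.
\end{proof}

The last lemma is a standard summation argument, stated for general sequences.

\begin{lemma}\label{lem:series}
Let $\tau$ be a stopping time and $S=\sum_t\eta_t^2<\infty$. Let $U_t$ be $\cF_t$-measurable and $X_t$ be $\cF_{t+1}$-measurable, and suppose that \eqref{eq:hyp} holds. Then $\sum_{t<\tau}\omega_tX_t$ converges almost surely for every deterministic, nonincreasing, square-summable sequence $\omega_t\ge0$. For $\omega=\eta$ and $r>0$, the probability that some partial sum has absolute value at least $r$ is at most $CS(r^{-1}+r^{-2})$.
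\end{lemma}

\begin{proof}
Write $X_t=M_t+Q_t+(U_t-U_{t+1})$, where $Q_t=\E_t[X_t+U_{t+1}]-U_t$, so that $\E_tM_t=0$. The stopped sums of $\omega_tM_t$ form a martingale with second moment at most $C\sum\omega_t^2$. Next, $\E\sum_{t<\tau}\omega_t|Q_t|\le C\sum\omega_t\eta_t<\infty$. Finally, for $1\le n\le\tau$,
\[
\sum_{t<n}\omega_t(U_t-U_{t+1})=\omega_0U_0-\omega_{n-1}U_n-\sum_{0<t<n}(\omega_{t-1}-\omega_t)U_t .
\]
Here $\E\sum_{1\le n\le\tau}\omega_{n-1}^2U_n^2\le C\sum\omega_t^2$, and $\sum_{0<t<\tau}(\omega_{t-1}-\omega_t)|U_t|$ has $L^2$ norm at most $C\omega_0$. So all three parts converge. The inequalities of Doob and Markov give the probability bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By \eqref{eq:taylor} and \eqref{eq:desc}, for $t<\tau$,
\begin{equation}\label{eq:F}
F_{t+1}\le F_t-c\eta_t|\nabla J(\beta_t)|^2+\eta_tX_t+C\eta_t^2|G_t|^2,\qquad X_t=\nabla J(\beta_t)\cdot(G_t-g(\alpha_t)).
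\end{equation}
Let $K_n$ be the sum of the last two terms of \eqref{eq:F} over $t<\min\{n,\tau\}$. By Lemma~\ref{lem:moment}, $\E\sum_{t<\tau}\eta_t^2|G_t|^2\le CS$. Apply Lemmas \ref{lem:poisson} and \ref{lem:series} with $\varphi=\partial_jJ$ for each $j\ge1$. They show that $K_n$ converges almost surely, and that $\Prob(\sup_nK_n\ge1)\le CS$.

We can now bound the three ways in which $\tau$ can be finite. If $F_\tau=L=F_0+1$, then $K_\tau\ge1$, which has probability at most $CS$. The event $|Z_\tau|_\infty>\zeta$ has probability at most $CS$, by the same lemmas with $\varphi=1$. Finally, $\sum_t\Prob(\eta_tW_t>\varepsilon,\ t\le\tau)\le CS$ by Lemma~\ref{lem:moment}. Hence $\Prob(\cG)\ge1-CS$.

Now let $\sum_t\eta_t=\infty$ and work on $\cG$. By \eqref{eq:F}, the sequence $F_t-K_t$ is nonincreasing, and it is bounded below. So $F_t$ converges and $\sum_t\eta_t|\nabla J(\beta_t)|^2<\infty$. Thus $\liminf_t|\nabla J(\beta_t)|=0$. The static step sizes tend to zero by Lemma~\ref{lem:loc}, so \eqref{eq:PL} forces $F_t\to0$. Since $J$ has compact sublevel sets and a unique minimizer, $\alpha_t\to\alpha^*$.

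For part 2, recall that $Z_t$ has a limit $Z_\infty$. Identity \eqref{eq:static} also holds for $\tilde\beta_t=\beta_t-Z_t+Z_\infty$, and now $\tilde\beta_t-\beta_t\to0$. For static $i$ we have $\kappa_i\to2$, so \eqref{eq:g} gives $-g_i(\alpha_t)/\alpha_{t,i}\to J^*/4$. The right side of \eqref{eq:static} is therefore $(J^*/4+o(1))\eta_t$. Summing over $t$ proves part 2.

For part 3, use Lemmas \ref{lem:poisson} and \ref{lem:series} with $j=0$, $\varphi=1$ and $\omega_t=1/(t+1)$. Kronecker's lemma gives $T^{-1}\sum_{t<T}(\delta_t^2-J(\alpha_t))\to0$, and $J(\alpha_t)\to J^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $U=\chi\sum_{i\ge1}(\partial_iJ)u_i$. By Lemma~\ref{lem:poisson}, $U_t$ and the sequence $X_t$ of \eqref{eq:F} satisfy \eqref{eq:hyp}. Define
\[
\Phi_t=F_t+\eta_tU_t,\qquad\phi_t=\E[\Phi_t;\,t<\tau].
\]
Then $|\phi_t-\E[F_t;t<\tau]|\le C\eta_t$. By \eqref{eq:desc}, we have $|U|\le C\sqrt F\,W$ everywhere, so $\Phi_t\ge-C\eta_t^2W_t^2$. By Lemma~\ref{lem:moment}, discarding the event $\{\tau=s+1\}$ therefore costs little:
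\[
\phi_{s+1}\le\E[\Phi_{s+1};\,s<\tau]+C\eta_s^2 .
\]
Suppose that $\eta_s-\eta_{s+1}\le\eta_s^2$. Replacing $\eta_{s+1}$ by $\eta_s$ in $\Phi_{s+1}$ costs another $C\eta_s^2$. Now \eqref{eq:F} and \eqref{eq:hyp} give
\[
\phi_{s+1}\le\phi_s-c\eta_s\E[|\nabla J(\beta_s)|^2;\,s<\tau]+C\eta_s^2 .
\]
By \eqref{eq:PL} and Lemma~\ref{lem:loc}, there are constants $c_1\in(0,1]$ and $C_1$ such that
\[
\phi_{s+1}\le(1-c_1\eta_s)\phi_s+C_1\eta_sr_s,\qquad r_s=\eta_s+\frac{\iota}{\Gamma_s+2/c_1}.
\]
If $\eta_s-\eta_{s+1}\le c_1\eta_s^2/2$ for $s<t$, then $r_{s+1}\ge(1-c_1\eta_s/2)r_s$. Induction gives
\[
\phi_t\le(2C_1/c_1)\,r_t+|\phi_0|\exp(-c_1(\Gamma_t-1)).
\]
Finally, $\E[J(\alpha_t)-J^*;\cG]\le\E[F_t;t<\tau]\le\phi_t+C\eta_t$.
\end{proof}

\section{Proof of Theorem \ref{thm:kalman}}

The lower bound is an instance of the posterior Cram\'er--Rao bound \citep{tichavsky}, and we include the short argument. Reveal $v_0$ to the predictor, so that only the coordinates in $R$ are unknown. Restrict all vectors to $R$, and let $Q=\diag(q)$. Given the past observations, $v_t$ is Gaussian with a covariance $\Pi_t$ that satisfies
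\[
\Pi_1=Q,\qquad\Pi_{t+1}=(\Pi_t^{-1}+x_tx_t^\top/\sigma^2)^{-1}+Q .
\]
Since $x_t$ is independent of $\Pi_t$, the least possible error is $\sigma^2+\E\operatorname{tr}\Pi_t$.

The map $M\mapsto(M^{-1}+Q)^{-1}$ is increasing and concave, because
\[
z^\top(M^{-1}+Q)^{-1}z=\min_u\{u^\top Mu+(z-u)^\top Q^{-1}(z-u)\}.
\]
By Jensen's inequality and induction, $\E\Pi_t^{-1}\preceq\diag(1/p_{t,i})$, where $p_{1,i}=q_i$ and $p_{t+1,i}=(1/p_{t,i}+1/\sigma^2)^{-1}+q_i$. Hence $\E\Pi_t\succeq(\E\Pi_t^{-1})^{-1}\succeq\diag(p_{t,i})$. Each $p_{t,i}$ increases to the positive root of $p^2=q_i(p+\sigma^2)$, which is at least $\sigma\sqrt{q_i}$. This proves the lower bound.

For the upper bound, let $n=k-1$. At $\alpha^*$, equations \eqref{eq:foc} and \eqref{eq:P} give $P_i=0$ for static $i$. For $i\in R$ they give $P_i=q_i/\alpha_i^*$ and $P_i^2=n_iq_iP_i+q_iJ^*$. Thus $P_i\le nq_i+\sqrt{q_iJ^*}$, and summing over $i$ gives
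\[
J^*-\sigma^2\le nD^2+D\sqrt{J^*}.
\]
It follows that $\sqrt{J^*}\le\sigma+(1+\sqrt n)D$. Substituting back,
\begin{equation}\label{eq:Jstar}
J^*-\sigma^2\le\sigma D+(1+\sqrt n+n)D^2\le\sigma D+2kD^2 .
\end{equation}
\hfill$\square$

\section{Proof of Theorem \ref{thm:corr}}

Let $q=d^{-4}$ and $p=d^{-9}/20$. Take $\nu\sim N(0,1)$ and $\xi\sim N(0,q\,\mathrm{Id})$. With probability $1-p$, all coordinates of $x$ equal one uniform random sign. With probability $p$, they are independent uniform signs. Then
\[
\Sigma:=\E xx^\top=(1-p)\mathbf 1\mathbf 1^\top+p\,\mathrm{Id}.
\]

\paragraph{The loss.} Freeze $\alpha$, and put $a=\sum_i\alpha_i$ and $V=\sum_ie_i^2/\alpha_i$. Since $\sum_i\alpha_ix_i^2=a$,
\[
\cL V=-(2-a)\,e^\top\Sigma e+a+\textstyle\sum_iq/\alpha_i .
\]
So $J=\infty$ if $a\ge2$. The same holds if some $\alpha_i=0$, since $e_{t,i}$ is then a random walk. Otherwise the noiseless step contracts $V$ in expectation, the second moments of $e_t$ converge, and
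\[
J(\alpha)-1=\frac{a+\sum_iq/\alpha_i}{2-a}.
\]
This is formula \eqref{eq:J} with $n_i=0$. Thus \eqref{eq:Jstar} applies with $D=1/d$ and $k=1$, and gives $J^*-1\le2/d$. It therefore suffices to exclude limits in the open set
\[
\mathcal O=\{\alpha>0:J(\alpha)-1<d^{-1/2}/4\}.
\]
Since $J-1\ge(a+qd^2/a)/2$, every point of $\mathcal O$ has $a<1/2$ and $a^2>4dq$.

\paragraph{The mean update has no zero in $\mathcal O$.} For $\alpha\in\mathcal O$ the positive part is inactive, and the frozen trace obeys $h_i^\circ=(1-\alpha_i)h_i+\Delta_i$ with $\Delta_i=\alpha_i\delta x_i$. So $z^\circ=A(\alpha,x)z+\omega$, where the noise $\omega$ is centered given $x$. Without noise, $e$ and then $h$ decay geometrically in mean square. The chain thus has a stationary law with finite second moments, and in this paragraph $\E$ refers to it. The mean update is $g_i(\alpha)=\E[h_i(\Sigma e)_i]$.

Let $s=\sum_ie_i$ and $\Delta=\sum_i\Delta_i$, so that $s^\circ=s-\Delta+\sum_i\xi_i$. Stationarity of $s^2$ and of $h_is$ gives
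\[
2\E[s\Delta]=\E\Delta^2+dq,\qquad\alpha_i\E[h_is]+(1-\alpha_i)\E[h_i\Delta]=\E[\Delta_i(s-\Delta)].
\]
The noise $\nu$ alone gives $\E\Delta^2\ge\alpha^\top\Sigma\alpha\ge(1-p)a^2\ge2dq$. Summing the second identity over $i$, we obtain
\begin{equation}\label{eq:sum}
\sum_i\Big(\alpha_i\E[h_is]+(1-\alpha_i)\sum_j\alpha_j\E[h_i(\Sigma e)_j]\Big)=\frac{dq-\E\Delta^2}{2}\le-\frac{dq}2 .
\end{equation}

We have $(\Sigma e)_j-s=p(e_j-s)$ and $|e_j-s|\le\sqrt d\,|e|$. Also $p\,\E|e|^2\le J-1\le1/4$. Moreover $\E h_i^2\le J\le4$, because $h_i$ is a weighted average of past values of $\delta x_i$. By the Cauchy--Schwarz inequality,
\[
|\E[h_i(\Sigma e)_j]-\E[h_is]|\le\sqrt{pd}\qquad\text{for all }i,j .
\]
If $g(\alpha)=0$, then $|\E[h_is]|\le\sqrt{pd}$ and $|\E[h_i(\Sigma e)_j]|\le2\sqrt{pd}$ for all $i,j$. The left side of \eqref{eq:sum} then has absolute value at most $a(1+2d)\sqrt{pd}\le2d\sqrt{pd}<dq/2$. This is a contradiction.

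\paragraph{IDBD has no limit in $\mathcal O$.} For $\alpha\in\mathcal O$, the map $\cT H=\E[A^\top HA]$ on symmetric matrices has spectral radius below one. Write $h_i(\Sigma e)_i=z^\top K_iz$ with $K_i$ symmetric, and redefine $u_i(\alpha,z)=z^\top H_iz$ with $H_i=(\mathrm{Id}-\cT)^{-1}K_i$. Then
\[
\cL u_i=-z^\top K_iz+\E[\omega^\top H_i\omega].
\]
By stationarity, the last term equals $g_i(\alpha)$. In particular, $H_i$ and $g_i$ are smooth on $\mathcal O$.

Fix $\alpha^\bullet\in\mathcal O$. Choose an index $i$ and a small closed box $\mathcal K\subset\mathcal O$, centered at $\alpha^\bullet$, on which $g_i$ does not vanish. Fix $t_0$ and condition on $\cF_{t_0}$, with $\alpha_{t_0}\in\mathcal K$. From $t_0$ on, run a copy of \eqref{eq:idbd} in which each new $\alpha$ is projected onto $\mathcal K$ before it is used.

By \eqref{eq:energy} with $y<1/2$, the noiseless step with step sizes $\alpha^\bullet$ strictly contracts the norm $(\sum_je_j^2/\alpha_j^\bullet)^{1/2}$ in $L^4$. If $\mathcal K$ is small enough, Minkowski's inequality shows that the same holds for any $\mathcal K$-valued random step sizes. So the copy has bounded $\E|e_t|^4$. Since its step sizes are bounded below, it also has bounded $\E|h_t|^4$. It satisfies $|\alpha'-\alpha|\le C\eta|G|$, and hence
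\[
|u_i(\alpha',z')-u_i(\alpha,z^\circ)|\le C\eta\,\Xi^3(1+|z|)^4 .
\]
Thus \eqref{eq:hyp} holds for the copy, with $\tau=\infty$, $X_t=G_{t,i}-g_i(\alpha_t)$ and $U_t=u_i(\alpha_t,z_t)$. By Lemma~\ref{lem:series}, the series $\sum_t\eta_tX_t$ converges almost surely.

On the event that IDBD stays in $\mathcal K$ from $t_0$ on, it coincides with the copy. There
\[
\beta_{t,i}=\beta_{t_0,i}+\sum_{t_0\le r<t}\eta_rg_i(\alpha_r)+\sum_{t_0\le r<t}\eta_rX_r
\]
is almost surely unbounded, which is impossible inside $\mathcal K$. So this event has probability zero. The interiors of countably many such boxes cover $\mathcal O$. Taking the union over these boxes and over $t_0$ completes the proof.\hfill$\square$

\end{document}
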